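# The Minimax Risk of Representation Transfer: Partial Domains, Arbitrary Heads, No Task Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for multi-task representation learning rest on a task-diversity condition. For a rich representation class, the known ways of verifying it need source tasks that each cover the whole target domain. We determine what can be transferred without this condition. We consider $T$ source tasks with $N$ samples each and a target task with $N'$ samples. Their regression functions $f_t\circ g_\star$ share a representation $g_\star\in\mathcal G$, the heads $f_t\in\mathcal F$ may be nonlinear, and the covariate distributions are arbitrary and unknown.

We construct one estimator that transfers as well as if the heads were known, up to head-complexity terms that grow only logarithmically with $T$. A lower bound matches its leading term for every configuration of heads and covariate distributions. For linear heads on $r$ features, suppose that the pooled sources cover each task with constant $\mu$. In the few-shot regime, the minimax risk is then $\tilde\Theta\big(\mu(\frac r{N'}+\frac{\log|\mathcal G|}{NT})\big)$. The usual two-stage method cannot attain this rate: on instances that our estimator solves with $\tilde O(r^2)$ target samples, a linear probe on any frozen representation needs width $2^{\Omega(r)}$. We trace the gap to an exact identity. Task diversity is the min–max of a function whose max–min governs optimal transfer.

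## 1 Introduction

Pretraining data usually come from many narrow sources. Each robot in a fleet visits its own part of the state space, and each hospital sees its own patients and records its own outcomes. A downstream task may range over inputs that were all seen during pretraining, although no single source saw more than a small part of them. One would like to know when pretraining helps such a task, and by how much.

The standard theory writes task $t$ as $f_t\circ g_\star$. It fits a representation $\hat g$ to the sources by empirical risk minimization (ERM), freezes it, and fits a new head on the target (Du et al., 2021; Tripuraneni et al., 2020). Zhang et al. (2024) extended this analysis to nonlinear representations with task-dependent covariates. For scalar linear heads, their bound has the form

$$
\tilde O\left(\frac r{N'}+\nu^{-1}\Big(\frac rN+\frac{\log|\mathcal G|}{NT}\Big)\right),\tag{1}
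$$

where $\nu$ measures task diversity. They prove $\nu^{-1}\le\mu_X\mu_F$. The factor $\mu_F$ compares the target head with the source heads. The factor $\mu_X$ compares the target covariates with those of *each* source, or of each source in a constant fraction of them. When the sources have partial domains and $\mathcal G$ is rich, $\mu_X$ is infinite and this guarantee is empty.

We show that transfer often remains possible in this situation, identify the exact condition for it, and find the optimal rate. Reaching that rate requires a different kind of pretraining.

### 1.1 Related Work

**Task diversity.** Early analyses draw the target at random from a task environment (Baxter, 2000; Maurer et al., 2016). Guarantees for a fixed target use diversity conditions, as in the three papers above. Xu and Tewari (2021) show that diversity over a class of nonlinear heads can require exponentially many tasks. Shimizu (2026) gives further sufficient conditions for diversity that allow the source and target covariates to differ. For linear representations, Niu et al. (2024) and Cai et al. (2026) obtain sharp subspace-estimation rates under well-conditioned designs. None of these works characterizes transfer from partial domains.

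**Covariate shift.** Mansour et al. (2008) combine sources that jointly cover the target and share one labeling function. Hanneke and Kpotufe (2024) describe transfer through moduli that relate source and target risks, a device that goes back to Donoho and Liu (1991). Our modulus is of this kind. The new difficulty is that it depends on heads which the source data may not identify. Simchowitz et al. (2023) study bilinear extrapolation under a block coverage pattern. Agarwal et al. (2023) use a pointwise span condition on transition kernels in reinforcement learning.

**Limits of frozen features.** Chua et al. (2021) separate fine-tuning from frozen representations when the representation is only approximately shared. In our separation it is shared exactly. The last step of that proof is the familiar dimension bound for parities (Kamath et al., 2020). Collins et al. (2024) use a bound of this type against single-task pretraining.

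### 1.2 Contributions

- **An exact condition for transfer.** The number of target samples needed is essentially free of the complexity of $\mathcal G$ if and only if, at almost every target input, the heads of the sources that see that input determine the target head. A *transfer modulus* gives the rate for each configuration of tasks (Theorems 2.11 and 2.12).

- **An estimator that attains it.** Pretraining outputs a prior over representations, and the target data choose among them. The estimator needs no knowledge of the heads or the covariate distributions, and it allows nonlinear heads and dependent data. The cost of the choice is governed by an *overlap dimension*, in place of the number of tasks. This cost is worst-case optimal up to logarithms, for both linear and nonlinear heads (Proposition 2.13).

- **The limits of the two-stage method.** We compute the width-independent task-diversity constant exactly (Proposition 2.6). We also show that linear probing on any frozen representation can be exponentially worse than our estimator (Theorem 3.1).

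**Theorem 1.1 (Main result for linear heads, informal).** *Let task $t$ have head $f_t\in\mathbb R^r$ and covariate density $p_t$, with $t=0$ the target. Suppose that*

$$
p_t(x)f_tf_t^\top\preceq\frac\mu T\sum_{s=1}^Tp_s(x)f_sf_s^\top\qquad\text{for all }x\text{ and }t=0,\dots,T .
$$

*For $N'\le N$, an estimator that knows none of these quantities has excess risk*

$$
\tilde O\left(\mu\Big(\frac r{N'}+\frac{\log|\mathcal G|}{NT}\Big)\right).
$$

*This rate, capped at a constant, is minimax optimal when $4r\le\mu\le T$ and $\log|\mathcal G|\gtrsim\mu r$.*

**Notation.** We write $[T]=\{1,\dots,T\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(rNN'T)$. Densities $p_t$ are taken with respect to $\sum_{t=0}^TP_t$, and $\bar p=\frac1T\sum_{t=1}^Tp_t$.

### 1.3 Problem Formulation

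Let $\mathsf Z\subset\mathbb R^r$ be compact. The class $\mathcal G$ consists of measurable maps $\mathsf X\to\mathsf Z$. The class $\mathcal F$ consists of continuous maps $\mathsf Z\to\mathbb R^{d_Y}$ with $\|f(z)\|\le B$. We say that the *heads are linear* if $\mathsf Z$ has nonempty interior and every head has the form $f(z)=Fz$.

Task $t$ produces a trajectory

$$
y_i=f_t(g_\star(x_i))+w_i,\qquad x_i\sim P_t,
$$

with $f_t\in\mathcal F$ and $g_\star\in\mathcal G$. Its length is $N$ for $t\in[T]$ and $N'$ for $t=0$. Trajectories of different tasks are independent. We call $(f_t,P_t)_{t=0}^T$ the *design*. The excess risk of a predictor $\hat y$ is

$$
\mathrm{ER}(\hat y)=\int\|\hat y(x)-f_0(g_\star(x))\|^2\,dP_0(x).
$$

We take every $P_t$ to be nonatomic. Appending an independent uniform variable to each input achieves this without changing the learning problem, and we do so silently in the discrete examples. Put $n=\max\{N,N'\}$.

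**Assumption 1.2 (Noise).** In each task, $\mathbb E[e^{\langle u,w_i\rangle}\mid x_{1:i},y_{1:i-1}]\le e^{\sigma^2\|u\|^2/2}$ for all $u$ and $i$.

**Assumption 1.3 (Mixing).** There is an integer $k$ dividing $N$ and $N'$ such that, in each task $t$ and for all $i\ge0$ and $l\ge k/2$,

$$
\mathbb E\,\big\|\mathbb P(x_{i+l}\in\cdot\mid x_{1:i},y_{1:i})-P_t\big\|_{\rm TV}\le 1/n .
$$

Independent samples have $k=1$. For geometrically $\phi$-mixing trajectories, a block length of order $\log n$ suffices. We write $\bar\sigma^2=\sigma^2+kB^2$.

**Definition 1.4 (Complexities).** Let $\gamma=B/\sqrt n$, and let $\mathcal F_\gamma\subseteq\mathcal F$ be a finite $\gamma$-net in the supremum norm. Let $\mathcal G_\gamma$ be a finite set of measurable maps $\mathsf X\to\mathsf Z$ that contains, for each $g\in\mathcal G$, a map $g^\circ$ with $\sup_{f\in\mathcal F,x}\|f(g(x))-f(g^\circ(x))\|\le\gamma$. Set

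$$
C_F=1+\log|\mathcal F_\gamma|,\qquad C_G=\log|\mathcal G_\gamma|,\qquad\Lambda=\log(e\kappa N).
$$

Here $\kappa=r$ for linear heads, and $\kappa=\max_x|\{g(x):g\in\mathcal G_\gamma\}|$ otherwise.

For linear heads, $C_F=\tilde O(d_Yr)$ and $\Lambda=\tilde O(1)$. For uniformly Lipschitz heads, the outputs of $\mathcal G_\gamma$ can be rounded to a net of $\mathsf Z$. Then $\Lambda$ is at most $r$ times a logarithmic factor, however large $\mathcal G$ is.

## 2 Main Results

Section 2.1 introduces the quantities that govern transfer. Section 2.2 motivates the estimator, Section 2.3 defines and analyzes it, and Section 2.4 gives the lower bounds. Proofs are in Appendix A, and the classical tools they use are stated in Appendix B.

### 2.1 Pooled Coverage and the Transfer Modulus

We compare two representations through the *true* heads:

$$
d_t(g,g')=\int\|f_t(g(x))-f_t(g'(x))\|^2\,dP_t(x),\qquad \bar d=\frac1T\sum_{t=1}^Td_t .
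$$

**Definition 2.1 (Transfer modulus).** For $\varepsilon>0$, let

$$
\omega(\varepsilon)=\sup\{d_0(g,g'):\bar d(g,g')\le\varepsilon\},
$$

where $g,g'$ range over all measurable maps $\mathsf X\to\mathsf Z$.

**Definition 2.2 (Pooled coverage).** For $t=0,\dots,T$, let $\mu_t(x)\in[0,\infty]$ be the infimum of the numbers $M\ge0$ such that

$$
p_t(x)\|f_t(z)-f_t(z')\|^2\le\frac MT\sum_{s=1}^Tp_s(x)\|f_s(z)-f_s(z')\|^2\qquad\text{for all }z,z'\in\mathsf Z.\tag{PC}
$$

Let $\mu_t$ be the essential supremum of $\mu_t(x)$ under $P_t$.

Both definitions depend only on the design. For linear heads, (PC) reads

$$
p_t(x)F_t^\top F_t\preceq M\,A(x),\qquad A(x)=\frac1T\sum_{s=1}^Tp_s(x)F_s^\top F_s .
$$

Thus $\mu_0$ is a matrix-valued density ratio. Different sources may cover different inputs and different directions.

**Lemma 2.3.** *For every design, the following hold.*

*(a) For all $g,g'$ and $\varepsilon>0$, we have $d_0(g,g')\le(1+\bar d(g,g')/\varepsilon)\,\omega(\varepsilon)$.*

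*(b) For every $M\ge0$, we have $\omega(\varepsilon)\le M\varepsilon+4B^2P_0(\mu_0(X)>M)$. Moreover, $\omega(\varepsilon)/\varepsilon\to\mu_0$ as $\varepsilon\to0$.*

*(c) We have $\omega(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if, for $P_0$-almost every $x$ and all $z,z'\in\mathsf Z$,*

$$
f_t(z)=f_t(z')\ \text{ for all }t\in[T]\text{ with }p_t(x)>0\quad\Longrightarrow\quad f_0(z)=f_0(z').\tag{ID}
$$

The same coefficients, applied to the sources, measure how many of the sources are really different.

**Definition 2.4 (Overlap dimension).** Let $\lambda_t$ be the least $\lambda\ge0$ with $P_t(\mu_t(X)>\lambda)\le1/N$. Set

$$
D=\max\Big\{1,\ \frac1T\sum_{t=1}^T\lambda_t\Big\}.
$$

This is a total sensitivity in the sense of Langberg and Schulman (2010). We always have $D\le T$, so no assumption is needed to make it finite.

**Remark 2.5.** For linear heads, the following two bounds do not involve $T$.

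- Suppose the sources fall into $K$ groups, with $p_t\le cp_s$ whenever $s$ and $t$ share a group. For $t$ in group $I$, we have $\mu_t\le cT\operatorname{tr}\big[(\sum_{s\in I}F_s^\top F_s)^\dagger F_t^\top F_t\big]$. Summing gives $D\le cKr$.
- Suppose $\|F_t\|\le1$, $p_t\le K\bar p$ and $A(x)\succeq\bar p(x)I/c$. Then $D\le cK$, even if all $T$ supports differ.

#### An Excursion: The Exact Value of Task Diversity

Consider scalar linear heads $f_t\in\mathbb R^r$. Let $\nu^{-1}$ be the best constant in the task-diversity inequality

$$
\inf_a\|a^\top g-f_0^\top g_\star\|_{L^2(P_0)}^2\le\frac{\nu^{-1}}T\sum_{t=1}^T\inf_a\|a^\top g-f_t^\top g_\star\|^2_{L^2(P_t)},\tag{TD}
$$

required to hold for all bounded representations $g$ of any finite width. Define

$$
\mathcal A=\Big\{\alpha\in\mathbb R^T:\sum_t\alpha_tf_t=f_0\Big\},\qquad W(\alpha,x)=T\sum_{t=1}^T\alpha_t^2\,\frac{p_0(x)}{p_t(x)} .
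$$

Terms with $\alpha_t=0$ count as zero, and $\inf\emptyset=\infty$.

**Proposition 2.6.** *If $\int g_\star g_\star^\top dP_0\succ0$, then, with essential suprema taken under $P_0$,*

$$
\nu^{-1}=\inf_{\alpha\in\mathcal A}\ \operatorname*{ess\,sup}_x\,W(\alpha,x),\qquad\qquad\mu_0=\operatorname*{ess\,sup}_x\ \inf_{\alpha\in\mathcal A}W(\alpha,x).
$$

If $p_0\le\mu_Xp_t$ for all $t$, the first formula gives $\nu^{-1}\le\mu_X\mu_F$ with $\mu_F=T\min_{\mathcal A}\|\alpha\|^2$, as in Zhang et al. (2024). It also shows that their coverage requirement cannot be substantially weakened within (TD). To have $\nu>0$, the target head must be spanned by sources that each cover the entire target support. Pooled coverage lets the combination $\alpha$ change with the input. Hence $\mu_0\le\nu^{-1}$, and the gap can be infinite.

### 2.2 Warm-Up: Guessing the Source Heads

This subsection is motivation and is not used in the proofs.

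If the source heads were known, least squares over $\mathcal G$ would give $\bar d(\hat g,g_\star)$ of order $C_G/(NT)$. The modulus would convert this into a target guarantee. With unknown heads, a representation can fit every source while using inconsistent coordinates on different parts of the input space. More source data need not remove the inconsistency.

One remedy is to fit a representation for every possible tuple of heads, and let the target data choose. This choice costs $TC_F/N'$, which is useless in the regime of many sources and few target samples.

We would prefer to guess the heads of only about $D$ random *anchor* tasks. Sensitivity sampling suggests that a representation which works with the true heads on the anchors works with them on average over all tasks. The obstacle is that the anchors hold only about $DN$ samples, which may be far fewer than $C_G$. A fit to all the data can ignore the anchors, and a fit that emphasizes them can overfit.

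We resolve this with exponential weights and a bonus. A hypothesis is rewarded whenever revealing its anchor heads would fail to recover its predictions. Every task is a potential anchor, so the bonus accumulates over data from all $T$ tasks. A conditional-variance inequality shows that the squared loss pays for it.

### 2.3 Transfer at the Known-Head Rate

**Hypotheses and signatures.** Let $\mathcal Q$ be the set of probability vectors on $[T]$ whose entries are positive multiples of $1/(2T)$. Then $|\mathcal Q|\le4^T$. A hypothesis is a triple

$$
\theta=(g,h_{1:T},q)\in\Theta=\mathcal G_\gamma\times\mathcal F_\gamma^T\times\mathcal Q .
$$

Fix a number $m$ of anchors. For $S=(s_1,\dots,s_m)\in[T]^m$, the *signature* of $\theta$ on $S$ is

$$
\theta[S]=(s_l,h_{s_l},q_{s_l})_{l=1}^m .
$$

There are at most $(2T^2|\mathcal F_\gamma|)^m$ signatures. For a fully supported distribution $\pi$ on $\Theta$, we write $\pi(\cdot\mid\varsigma)$ for $\pi$ conditioned on agreeing with the signature $\varsigma$.

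**The bonus.** Given $\theta=(g,h_{1:T},q)$ and a task $t$, set $s_1=t$ and draw $s_2,\dots,s_m$ independently from $q$. Then draw $\theta'\sim\pi(\cdot\mid\theta[S])$, and let $g'$ be its representation. Define

$$
v^\pi_\theta(t,x)=\mathbb E_{S,\theta'}\|h_t(g'(x))-h_t(g(x))\|^2\in[0,4B^2].
$$

**First stage.** Put $\eta=1/(8\bar\sigma^2)$ and $J=\lceil NT/(2k)\rceil$. Cut each trajectory into consecutive blocks of length $k$, and let $\pi_1$ be uniform on $\Theta$. At step $j\in[J]$, draw $t_j$ uniformly from $[T]$. Let $\mathsf B_j$ be the first unread block of task $t_j$, or the empty block if none remains. Update

$$
\pi_{j+1}(\theta)\propto\pi_j(\theta)\exp\Big(-\eta\sum_{(x,y)\in\mathsf B_j}\Big[\|y-h_{t_j}(g(x))\|^2-\tfrac1{16}v^{\pi_j}_\theta(t_j,x)\Big]\Big).\tag{2}
$$

Let $\Pi_m$ be the law of $g$ when $j\in[J]$ and a signature $\varsigma$ are drawn uniformly and $\theta\sim\pi_j(\cdot\mid\varsigma)$. The output of pretraining is the prior

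$$
\Pi=\tfrac12\,\mathrm{Unif}(\mathcal G_\gamma)+\sum_{m=2,4,8,\dots}\frac{\Pi_m}{2m}.
$$

**Second stage.** Start from $\pi'_1=\mathrm{Unif}(\mathcal F_\gamma)\otimes\Pi$. Read the $J'=N'/k$ target blocks in order. After each block, multiply the weight of $(h,g)$ by $\exp(-\eta\sum\|y-h(g(x))\|^2)$ and normalize. Output

$$
\hat y(x)=\frac1{J'}\sum_{j=1}^{J'}\mathbb E_{(h,g)\sim\pi'_j}\,h(g(x)).
$$

The second stage is the classical progressive mixture rule (Catoni, 2004). Conditioning on a few random coordinates is inspired by pinning arguments (Montanari, 2008; Raghavendra and Tan, 2012). Adding a bonus to a log-posterior is inspired by feel-good Thompson sampling (T. Zhang, 2022). To our knowledge, the bonus in (2) and its analysis are new.

**Analysis.** Let $\theta^\circ=(g^\circ,h^\circ_{1:T},q^\circ)$, where $g^\circ$ and $h_t^\circ$ are net approximations of $g_\star$ and $f_t$. Choose $q^\circ\in\mathcal Q$ with

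$$
Tq^\circ_t\ge\lambda_t/(2D)\qquad\text{for all }t.\tag{3}
$$

This is possible because $\sum_t\max\{1,\lceil\lambda_t/D\rceil\}\le2T$.

The first step is importance sampling in the style of Spielman and Srivastava (2011). We apply it separately at each input, so the number of anchors does not depend on $C_G$.

**Lemma 2.7 (Anchors).** *Let $m\ge16D\Lambda$, and draw $s_1,\dots,s_m$ independently from $q^\circ$. There is a number $R_S\ge0$ with $\mathbb ER_S\le12B^2/N$ such that, for all $g\in\mathcal G_\gamma$,*

$$
\bar d(g,g_\star)\le\frac2m\sum_{l=1}^m\frac{d_{s_l}(g,g_\star)}{Tq^\circ_{s_l}}+R_S .
$$

The second step shows that the bonus of $\theta^\circ$ decays at the pooled rate

$$
\varepsilon_{N,T}=\bar\sigma^2\Big(\frac{C_F}N+\frac{C_G}{NT}\Big).
$$

**Proposition 2.8 (Bonus bound).** *For every $m$,*

$$
\mathbb E\ \frac1{JT}\sum_{j=1}^J\sum_{t=1}^T\int v^{\pi_j}_{\theta^\circ}(t,x)\,dP_t(x)\lesssim\varepsilon_{N,T}.
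$$

Together, these show that $\Pi$ puts substantial mass on representations that work with the true heads. This statement does not involve the target task.

**Theorem 2.9 (Alignment).** *There is a distribution $\rho$ on $\mathcal G_\gamma$, determined by the first stage and the true source model, such that*

$$
\rho\le e^L\,\Pi\quad\text{with}\quad L\lesssim D\Lambda(C_F+\log T),\qquad\text{and}\qquad\mathbb E\,\mathbb E_{g\sim\rho}\,\bar d(g,g_\star)\lesssim\varepsilon_{N,T}.
$$

The second stage competes with any such distribution.

**Proposition 2.10.** *For every distribution $\rho'$ over pairs $(h,g)$ that is chosen without using the target data,*

$$
\mathbb E\,\mathrm{ER}(\hat y)\le8\,\mathbb E\,\mathbb E_{\rho'}\mathrm{ER}(h\circ g)+\frac{64\bar\sigma^2\,\mathbb E\,\mathrm{KL}(\rho'\|\pi'_1)}{N'}+4\gamma^2 .
$$

**Theorem 2.11 (Transfer risk bound).** *Under Assumptions 1.2 and 1.3, for every design,*

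$$
\mathbb E\,\mathrm{ER}(\hat y)\lesssim\min\left\{\omega(\varepsilon_{N,T})+\frac{\bar\sigma^2D\Lambda(C_F+\log T)}{N'},\ \ \frac{\bar\sigma^2(C_F+C_G)}{N'}\right\}.
$$

*In particular, for linear heads,*

$$
\mathbb E\,\mathrm{ER}(\hat y)\le\bar\sigma^2\cdot\tilde O\left(\mu_0\Big(\frac{d_Yr}N+\frac{C_G}{NT}\Big)+\frac{D\,d_Yr}{N'}\right).
$$

Two variants follow from the same proof. If the class satisfies $d_0(g,g_\star)\le M\bar d(g,g_\star)$ on $\mathcal G_\gamma$, then $\omega(\varepsilon_{N,T})$ can be replaced by $M\varepsilon_{N,T}$. Also, Proposition 2.10 holds for any finitely supported prior built from the sources. Giving half the prior mass to the ERM representation $\hat g$ therefore adds the term $\mathbb E\inf_{f\in\mathcal F}\mathrm{ER}(f\circ\hat g)+\bar\sigma^2C_F/N'$ to the minimum.

### 2.4 Matching Lower Bounds

In this subsection, the samples are independent and the noise is $\mathcal N(0,\sigma^2I)$. The first bound applies to each design separately.

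**Theorem 2.12.** *For every design and every integer $C\ge1$, there is a class $\mathcal G$ with $|\mathcal G|\le2^C$ such that every estimator, even one that knows the design, satisfies*

$$
\max_{g_\star\in\mathcal G}\mathbb E\,\mathrm{ER}(\hat y)\ge\frac1{56}\min\left\{\omega\Big(\frac{\sigma^2C}{NT}\Big),\ \frac{\sigma^2C}{N'}\right\}.
$$

Suppose $\sigma\asymp B$ and the representation dominates the parameter count, meaning $C\ge TC_F$. Theorems 2.11 and 2.12 then determine the minimax risk over classes of size $2^C$ for every design, up to constants and the additive term $\sigma^2D\Lambda(C_F+\log T)/N'$.

They also give a dichotomy. If (ID) fails, small risk requires order $C$ target samples, however much source data there is. If (ID) holds and the heads form a Lipschitz parametric class, then with enough source data the required number of target samples depends on $C$ only through logarithms.

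The additive term is also necessary. This includes the factor $\Lambda$, which separates nonlinear from linear heads.

**Proposition 2.13.** *Let $d_Y=\sigma=B=1$. The following hold for every $N$, even if the covariate distributions are known.*

*(a) Let $r\ge2$ and $4r\le\mu\le T$. There is a family of instances with linear heads, $|\mathcal G|\le2^{\mu r}$ and $\max_{0\le t\le T}\mu_t\le\mu$, on which every estimator has worst-case risk $\gtrsim\min\{1,\mu r/N'\}$.*

*(b) Let $K,c,\ell$ be positive integers with $c\ell\le2^\ell$. There is a family of instances with nonlinear heads and*

$$
T=16K\ell,\qquad\mu_0\le8,\qquad D\le8K,\qquad\kappa=2^\ell,\qquad C_F\lesssim c+\log\ell,
$$

*on which every estimator has worst-case risk $\gtrsim\min\{1,K\ell c/N'\}$.*

**Corollary 2.14 (Minimax rate).** *Let $d_Y=\sigma=B=1$, $r\ge2$, $4r\le\mu\le T$ and $N'\le N$, and let $C\ge\mu r$ be an integer. Consider the minimax risk over instances with linear heads and $\max_{0\le t\le T}\mu_t\le\mu$. Its supremum over classes with $|\mathcal G|\le2^C$ is*

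$$
\tilde\Theta\left(\min\Big\{1,\ \mu\Big(\frac r{N'}+\frac C{NT}\Big)\Big\}\right).
$$

For $N'=N$, this is the rate (1) with task diversity replaced by pooled coverage.

## 3 A Worked Instance: Frozen Representations Fail

One might hope that a better representation, possibly wider and outside $\mathcal G$, would let the two-stage method reach these rates. The following instance rules this out. It is a signed version of the connectivity span program of Karchmer and Wigderson (1993).

Let $r\ge2$ and $\ell=r-1$. Inputs are pairs $(a,u)\in\{0,1\}^\ell\times[C]$, and $P_0$ is uniform. Take $\mathsf Z=[-1,1]^r$, with coordinates $0,\dots,\ell$, and let $\mathcal F$ be the linear heads of $\ell_1$-norm at most one. The class $\mathcal G$ consists of the maps

$$
g_{\zeta,\xi}(a,u)_j=\xi_u\prod_{i=1}^j\zeta_i^{a_i},\qquad\zeta\in\{\pm1\}^\ell,\quad\xi\in\{\pm1\}^C .
$$

Let $T$ be a multiple of $2r-1$, and divide the sources equally among $2r-1$ types:

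| Task | Head | Covariate distribution |
|---|---|---|
| base source | $e_0$ | $P_0$ |
| source $(j,b)\in[\ell]\times\{0,1\}$ | $(e_j-\zeta_j^be_{j-1})/2$ | $P_0(\cdot\mid a_j=b)$ |
| target | $e_\ell$ | $P_0$ |

Samples are independent, with standard Gaussian noise. All tasks share an exact $r$-dimensional representation, and every source sees at least half of the target domain.

**Theorem 3.1.** *On this family, the following hold.*

*(a) The estimator of Section 2.3 has risk $\tilde O\big(\frac{r^2}{N'}+\frac{r^3}N+\frac{r^2C}{NT}\big)$.*

*(b) Every estimator that ignores the source data has worst-case risk at least $1-N'/C$.*

*(c) Suppose an estimator's output lies in a linear space of dimension at most $R$ that is chosen without the target labels. Then its worst-case risk is at least $1-R/2^{r-1}$, for all $N$ and $N'$.*

The zero predictor has risk $1$. Part (c) covers every linear probe on a frozen representation of width $R$. With $R=N'$, it also covers ridge regression and minimum-norm least squares on frozen features of unlimited width, since their outputs lie in the span of $N'$ kernel sections. These methods therefore need exponentially many target samples.

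**Remark 3.2 (Joint ERM can also fail).** Replace $[C]$ by $[U]$ with $U\gg N'(NT+N')$, and allow only those $\xi$ with at most $N'$ negative entries. Then $C_G\lesssim r+N'\log U$, so our estimator still succeeds for large $N$. Take $\xi\equiv1$ and noiseless labels. With high probability, the values of $u$ in the target sample are distinct and absent from the source sample. Every wrong $\zeta'$ then has a $\xi'$ that fits all source and target labels exactly, and this fit has risk $2$.

## 4 Discussion

Transfer through a shared representation is governed by how the pooled sources cover the target, input by input. Task diversity describes the more limited procedure of freezing one representation. A prior over representations closes the gap, at a cost in target samples set by the overlap dimension.

The results have four limitations.

1. The estimator enumerates nets and is not computationally efficient. A general efficient version is unlikely: with $C=1$ and randomly flipped target labels, Section 3 contains the problem of learning parities with noise.
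2. Our bounds hold in expectation and scale with $\sigma^2+kB^2$. Those of Zhang et al. (2024) hold with high probability and scale with $\sigma^2$, under hypercontractivity and burn-in conditions that we do not impose.
3. The additive term is optimal in the worst case, but some designs need less.
4. We do not claim that the term $C_F/N$ inside the modulus is necessary. It does not affect the rates in the two regimes where we claim optimality.

## Appendix A. Proofs for Sections 2 and 3

### A.1 Proofs for Section 2.1

We repeatedly *shrink* a pair $(g,g')$ by a factor $\tau\in[0,1]$. By Fact B.1, some set carries a fraction $\tau$ of both $d_0(g,g')$ and $\bar d(g,g')$. Replacing $g'$ by $g$ outside this set multiplies both distances by $\tau$.

**Proof of Lemma 2.3.** (a) If $\bar d\le\varepsilon$, the claim follows from the definition. Otherwise, shrinking by $\varepsilon/\bar d$ gives $(\varepsilon/\bar d)\,d_0\le\omega(\varepsilon)$.

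(b) Integrate (PC) over $\{\mu_0(x)\le M\}$, and use the bound $4B^2$ elsewhere. This gives the inequality, and in particular $\omega(\varepsilon)\le\mu_0\varepsilon$.

Now let $0\le M<\mu_0$. By continuity, violations of (PC) are witnessed in a countable dense subset of $\mathsf Z^2$. So a single pair $(z,z')$ violates (PC) for $t=0$ on a set $E$ with $P_0(E)>0$. Take $g\equiv z$, and let $g'$ equal $z'$ on $E$ and $z$ elsewhere. Then $d_0>M\bar d$. Shrinking if $\bar d>0$, we obtain $\omega(\varepsilon)\ge M\varepsilon$ for all small $\varepsilon$.

(c) Let $I(x)=\{t\in[T]:p_t(x)>0\}$. This takes finitely many values, and (ID) depends on $x$ only through $I(x)$. If (ID) fails for a value of positive $P_0$-probability, the construction in (b) gives $\bar d=0<d_0$. Hence $\omega$ is bounded away from zero.

Conversely, suppose (ID) holds almost surely, and fix $\delta>0$. By compactness there is $c>0$ such that, for $P_0$-almost every $x$,

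$$
\|f_0(z)-f_0(z')\|^2\ge\delta\quad\Longrightarrow\quad\sum_{t\in I(x)}\|f_t(z)-f_t(z')\|^2\ge c .
$$

Let $E_\tau=\{x:p_t(x)\ge\tau p_0(x)\text{ for all }t\in I(x)\}$. Markov's inequality gives

$$
\omega(\varepsilon)\le\delta+4B^2\Big(P_0(E_\tau^c)+\frac{T\varepsilon}{c\tau}\Big).
$$

Let $\varepsilon$, then $\tau$, then $\delta$ tend to zero. ∎

**Proof of Proposition 2.6.** The least-norm formula gives $\inf_{\mathcal A}W(\alpha,x)=p_0(x)f_0^\top A(x)^\dagger f_0$ when $f_0$ lies in the range of $A(x)$, and $\infty$ otherwise. This is $\mu_0(x)$, which proves the second identity.

For the first identity, write $W_\star=\inf_{\mathcal A}\operatorname{ess\,sup}_xW$. By Cauchy–Schwarz, $W(\alpha,x)$ is the best constant in

$$
p_0(x)(\alpha^\top e)^2\le\frac{W(\alpha,x)}T\sum_tp_t(x)e_t^2,\qquad e\in\mathbb R^T.\tag{4}
$$

Given $g$, let $a_t$ be the best head for source $t$, with residual $e_t=a_t^\top g-f_t^\top g_\star$. For $\alpha\in\mathcal A$, the target head $\sum_t\alpha_ta_t$ has residual $\alpha^\top e$. Integrating (4) gives $\nu^{-1}\le W_\star$.

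We turn to the reverse inequality. If $\mathcal A$ is empty, the representation $(f_t^\top g_\star)_{t\in[T]}$ has zero source error and positive target error, so $\nu^{-1}=\infty$. Otherwise, fix $0<c<W_\star$ and $\delta\in(0,1)$, and define

$$
\mathcal E=\Big\{\int ee^\top dP_0:\ e:\mathsf X\to\mathbb R^T\text{ bounded},\ \frac1T\sum_t\int e_t^2\,dP_t\le1\Big\}.
$$

This set is convex, because Fact B.1 lets us patch two functions together in any proportion. It contains $I$, which is the average of the matrices obtained by taking $e$ to be $\sqrt T$ times a coordinate vector.

For each $\alpha$, we have $\sup_{E\in\mathcal E}\alpha^\top E\alpha\ge\operatorname{ess\,sup}_xW(\alpha,x)$. Indeed, if $W(\alpha,x)$ in (4) is replaced by a constant below its essential supremum, then a single rational vector violates (4) on a set of positive measure. Take $e$ to be a suitable multiple of that vector on the set, and zero elsewhere.

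Choose $R$ so that $\delta R^2\ge c$ and $\mathcal A_R=\{\alpha\in\mathcal A:\|\alpha\|\le R\}$ is nonempty. By Fact B.4, some $E\in\mathcal E$ has $\alpha^\top E\alpha\ge c$ on $\mathcal A_R$. Then $E'=(1-\delta)E+\delta I$ lies in $\mathcal E$, is positive definite, and satisfies $\alpha^\top E'\alpha\ge(1-\delta)c$ on all of $\mathcal A$.

Let $e$ realize $E'$. Flip its sign on a set carrying half of $\int eg_\star^\top dP_0$, so that this integral vanishes. Consider the representation $g^\tau=(f_t^\top g_\star+\tau e_t)_{t\in[T]}$. Its average source error is at most $\tau^2$. Its target error, divided by $\tau^2$, equals

$$
\min_{\alpha\in\mathbb R^T}\Big\{\tau^{-2}\Big\|\Big(\sum_t\alpha_tf_t-f_0\Big)^{\!\top}g_\star\Big\|^2_{L^2(P_0)}+\alpha^\top E'\alpha\Big\}.
$$

As $\tau\to0$, the minimizers stay bounded and their limit points lie in $\mathcal A$. Hence $\nu^{-1}\ge(1-\delta)c$. Let $\delta\to0$ and $c\to W_\star$. ∎

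### A.2 Sampling the Anchors

**Proof of Lemma 2.7.** Fix $x$, and put

$$
a_t(z)=p_t(x)\|f_t(z)-f_t(g_\star(x))\|^2,\qquad\bar a=\frac1T\sum_{t=1}^Ta_t,\qquad I_t=\mathbf 1\{\mu_t(x)\le\lambda_t\}.
$$

Define

$$
\hat a_S=\frac1m\sum_{l=1}^m\frac{I_{s_l}a_{s_l}}{Tq^\circ_{s_l}}+\frac1T\sum_{t=1}^T(1-I_t)a_t .
$$

Then $\mathbb E\hat a_S=\bar a$. By (PC) and (3), each of the $m$ random summands lies between $0$ and $(2D/m)\bar a$. The deterministic term is at most $\bar a$, so it can be cut into equal pieces that obey the same bound.

Call $x$ *bad for $S$* if $\hat a_S(g(x))<\bar a(g(x))/2$ for some $g\in\mathcal G_\gamma$. We claim that

$$
\mathbb P_S(x\text{ is bad})\le\kappa e^{-m/(16D)}\le1/N .
$$

For general heads, apply Fact B.2 in dimension one to each of the at most $\kappa$ values $z=g(x)$ with $\bar a(z)>0$, and take a union bound. For linear heads, all the terms are positive semidefinite quadratic forms in $z-g_\star(x)$, and $\bar a$ has matrix $A(x)$. Conjugate by $A(x)^{\dagger/2}$ and apply Fact B.2 on the range of $A(x)$, whose dimension is at most $r=\kappa$.

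For every $g\in\mathcal G_\gamma$, we have

$$
\bar a(g(x))\le2\hat a_S(g(x))+4B^2\bar p(x)\,\mathbf 1\{x\text{ is bad}\}.
$$

Integrate over $x$. By the definition of $\lambda_t$, the deterministic part of $\hat a_S$ integrates to at most $4B^2/N$. The lemma therefore holds with

$$
R_S=\frac{8B^2}N+\frac{4B^2}T\sum_{t=1}^TP_t(X\text{ is bad for }S),
$$

and Fubini's theorem gives $\mathbb ER_S\le12B^2/N$. ∎

### A.3 Bounding the Bonus

The first lemma shows that the squared error pays for the bonus at every input. Because it holds pointwise, the estimator needs no knowledge of the covariate distributions.

**Lemma A.1.** *For every fully supported $\pi$, every $t$ and $x$, and every vector $y$,*

$$
\mathbb E_{\theta\sim\pi}\,v^\pi_\theta(t,x)\le2\,\mathbb E_{\theta\sim\pi}\|h_t(g(x))-y\|^2 .
$$

*Proof.* Draw $\theta\sim\pi$, and then draw $S$ and $\theta'$ as in the definition of the bonus. The pair $(\theta,S)$ has probability $\pi(\theta)\prod_{l\ge2}q_{s_l}$. The product is determined by the signature $\varsigma=\theta[S]$. So, given $\varsigma$, the law of $\theta$ is $\pi(\cdot\mid\varsigma)$, and $\theta'$ is an independent copy of it.

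Since $s_1=t$, the two hypotheses have the same head $h_t$. Hence $U=h_t(g(x))$ and $U'=h_t(g'(x))$ are independent and identically distributed given $\varsigma$. It follows that

$$
\mathbb E\|U-U'\|^2=2\,\mathbb E\|U-\mathbb E[U\mid\varsigma]\|^2\le2\,\mathbb E\|U-y\|^2.\qquad∎
$$

Now consider a block from task $t$, read in either stage. For a hypothesis $\theta$, let $\Delta_\theta(x)$ be its prediction for task $t$ minus $f_t(g_\star(x))$. With sums over the block, put

$$
M(\theta)=\sum_i\langle w_i,\Delta_\theta(x_i)\rangle,\qquad Q(\theta)=\sum_i\|\Delta_\theta(x_i)\|^2\le4kB^2 .
$$

The *past* consists of the data read earlier and the task draws up to the current one. The task draws are independent of the data, the trajectories are independent, and each trajectory is read in order. So Assumptions 1.2 and 1.3 remain valid when we also condition on the task draws and on the data from other tasks.

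**Lemma A.2.** *(a) Let $\pi$ be determined by the past, and let $V(\theta)\in[0,4kB^2]$ be arbitrary random variables. Then*

$$
\mathbb E\log\mathbb E_{\theta\sim\pi}\,e^{\eta(2M-Q+V/16)}\le\frac\eta8\,\mathbb E\,\mathbb E_{\theta\sim\pi}(V-2Q).
$$

*(b) Let $u:\mathsf X\to[0,4B^2]$ be determined by the past. Conditionally on task draws for which the block is nonempty,*

$$
\mathbb E\sum_iu(x_i)\ge\frac k2\Big(\mathbb E\int u\,dP_t-4\gamma^2\Big).
$$

*Proof.* (a) By convexity,

$$
e^{\eta(2M-Q+V/16)}\le\tfrac12e^{\eta(4M-Q)}+\tfrac14e^{-2\eta Q}+\tfrac14e^{\eta V/4}.
$$

Apply Assumption 1.2 one sample at a time. Since $8\eta^2\sigma^2\le\eta$, this gives $\mathbb E[e^{\eta(4M-Q)}\mid\text{past}]\le1$ for each $\theta$.

Both $2\eta Q$ and $\eta V/4$ lie in $[0,1]$. On that interval, $e^{-a}\le1-a/2$ and $e^a\le1+2a$. So the last two terms sum to at most $\frac12+\frac\eta8(V-2Q)$. Average over $\theta$, take expectations, and use $\log a\le a-1$.

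(b) At least $k/2$ positions in the block have lag at least $k/2$ from the end of the previous block. By Assumption 1.3, each of them contributes at least $\mathbb E\int u\,dP_t-4B^2/n$. Every position contributes a nonnegative amount. ∎

**Proof of Proposition 2.8.** Let $M_j$ and $Q_j$ refer to the block $\mathsf B_j$, and let $V_j(\theta)$ be the sum of $v^{\pi_j}_\theta(t_j,x)$ over that block. The term $\sum\|w_i\|^2$ does not depend on $\theta$, so (2) can be written as

$$
\pi_{j+1}=\frac{\pi_je^{X_j}}{Z_j},\qquad X_j=\eta\Big(2M_j-Q_j+\frac{V_j}{16}\Big),\qquad Z_j=\mathbb E_{\pi_j}e^{X_j}.
$$

Lemma A.1, with $y=f_{t_j}(g_\star(x))$, gives $\mathbb E_{\pi_j}V_j\le2\,\mathbb E_{\pi_j}Q_j$. Lemma A.2(a) then gives $\mathbb E\log Z_j\le0$. Since $\pi_{J+1}(\theta^\circ)\le1$, we obtain

$$
\mathbb E\sum_jX_j(\theta^\circ)\le\log|\Theta|\le C_G+2TC_F .
$$

We have $\mathbb EM_j(\theta^\circ)=0$ and $Q_j(\theta^\circ)\le4k\gamma^2$. Therefore

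$$
\mathbb E\sum_jV_j(\theta^\circ)\le\frac{16(C_G+2TC_F)}\eta+64Jk\gamma^2.\tag{5}
$$

Before any step $j\le J$, the number of visits to a given task is binomial, with mean and variance at most $N/(2k)$. By Chebyshev's inequality, all $N/k$ of its blocks have been read with probability at most $2k/N$. The draw $t_j$ is uniform and independent of $\pi_j$ and of the earlier draws. So Lemma A.2(b) gives

$$
\mathbb EV_j(\theta^\circ)\ge\frac k2\Big(\mathbb E\,\frac1T\sum_t\int v^{\pi_j}_{\theta^\circ}(t,x)\,dP_t(x)-\frac{8kB^2}N-4\gamma^2\Big).\tag{6}
$$

Combine (5) and (6), and use $Jk\ge NT/2$. The quantity in the proposition is at most

$$
\frac{512\bar\sigma^2(C_G+2TC_F)}{NT}+\frac{8kB^2}N+132\gamma^2\lesssim\varepsilon_{N,T}.\qquad∎
$$

### A.4 The Transfer Risk Bound

**Proof of Theorem 2.9.** Let $m$ be the least power of two with $m\ge16D\Lambda$. Draw $j$ uniformly from $[J]$, draw $S\sim(q^\circ)^{\otimes m}$, and draw $\theta'\sim\pi_j(\cdot\mid\theta^\circ[S])$. Let $\rho$ be the law of the resulting representation $g'$, given the first stage.

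The distribution $\rho$ is a mixture over signatures, and $\Pi_m$ is the uniform mixture of the same components. Hence

$$
\rho\le2m\,(2T^2|\mathcal F_\gamma|)^m\,\Pi,
$$

which gives the bound on $L$.

Lemma 2.7 holds for all representations at once, so it applies to $g'$ even though $g'$ depends on $S$. Permuting $S$ does not change the conditional law of $g'$. Thus

$$
\mathbb E\,\bar d(g',g_\star)\le2\,\mathbb E\frac{d_{s_1}(g',g_\star)}{Tq^\circ_{s_1}}+\frac{12B^2}N=\frac2T\sum_{t=1}^T\mathbb E[d_t(g',g_\star)\mid s_1=t]+\frac{12B^2}N .
$$

By the definition of the nets,

$$
\|f_t(g'(x))-f_t(g_\star(x))\|^2\le2\|h_t^\circ(g'(x))-h_t^\circ(g^\circ(x))\|^2+18\gamma^2 .
$$

Given the first stage, the index $j$ and $s_1=t$, the squared norm on the right has expectation $v^{\pi_j}_{\theta^\circ}(t,x)$. Proposition 2.8 completes the proof. ∎

**Proof of Proposition 2.10.** The update is $\pi'_{j+1}=\pi'_je^{X_j}/Z_j$, now with $X_j=\eta(2M_j-Q_j)$. Hence

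$$
0\le\mathrm{KL}(\rho'\|\pi'_{J'+1})=\mathrm{KL}(\rho'\|\pi'_1)-\sum_j\mathbb E_{\rho'}X_j+\sum_j\log Z_j .
$$

Take expectations and apply Lemma A.2(a) with $V=0$. Since $\rho'$ is independent of the target data,

$$
\frac\eta4\sum_j\mathbb E\,\mathbb E_{\pi'_j}Q_j\le\mathbb E\,\mathrm{KL}(\rho'\|\pi'_1)+\eta N'\,\mathbb E\,\mathbb E_{\rho'}\mathrm{ER}(h\circ g).
$$

By Lemma A.2(b) and the convexity of $\mathrm{ER}$, the sum on the left is at least $\frac{N'}2(\mathbb E\,\mathrm{ER}(\hat y)-4\gamma^2)$. Rearranging gives the claim. ∎

**Proof of Theorem 2.11.** Let $h_0^\circ\in\mathcal F_\gamma$ approximate $f_0$. Then $\mathrm{ER}(h_0^\circ\circ g)\le2\gamma^2+2d_0(g,g_\star)$ for every $g$.

Apply Proposition 2.10 with $\rho'=\delta_{h_0^\circ}\otimes\rho$, whose divergence from $\pi'_1$ is at most $C_F+L$. By Lemma 2.3(a) and Theorem 2.9,

$$
\mathbb E\,\mathbb E_\rho\,d_0(g,g_\star)\le\Big(1+\frac{\mathbb E\,\mathbb E_\rho\,\bar d(g,g_\star)}{\varepsilon_{N,T}}\Big)\omega(\varepsilon_{N,T})\lesssim\omega(\varepsilon_{N,T}).
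$$

Since $\gamma^2\le\bar\sigma^2/N'$, this gives the first term of the minimum.

For the second term, take $\rho'$ to be the point mass at $(h_0^\circ,g^\circ)$, whose divergence is at most $C_F+C_G$. The statement for linear heads follows from $\omega(\varepsilon)\le\mu_0\varepsilon$. ∎

### A.5 Lower Bounds

**Proof of Theorem 2.12.** Let $R$ be the minimum in the statement, and assume $R>0$. Choose $g,g'$ with $\bar d\le\sigma^2C/(NT)$ and $d_0\ge R/2$. Shrink the pair so that $d_0=R/2$.

By repeated use of Fact B.1, partition $\mathsf X$ into $C$ cells that each carry a fraction $1/C$ of both distances. Let $\mathcal G$ consist of the maps that agree with either $g$ or $g'$ on each cell. If two such maps differ on one cell, the divergence between their data distributions is

$$
\frac{NT\,\bar d+N'd_0}{2\sigma^2C}\le\frac34 .
$$

Fact B.3 gives risk at least $R/56$. ∎

The next constructions use repeated sources. Suppose the heads are scalar and linear, and each source *type* $i$, with head $f_i$ and density $p_i$, has at least $T/\mu$ copies. Then $\mu_t\le\mu$ for every source. Splitting each coefficient equally among the copies of its type gives

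$$
\mu_0(x)\le\mu\sum_i\alpha_i^2\,\frac{p_0(x)}{p_i(x)}\qquad\text{whenever }f_0=\sum_i\alpha_if_i .\tag{7}
$$

**Proof of Proposition 2.13(a).** Let $d$ be the largest power of two with $d\le r-1$, and let $K=\lfloor\mu/4\rfloor$. Then $K\ge r>d$ and $\mu r/16\le Kd\le\mu r$. Let $H_1,\dots,H_d\in\{\pm1\}^d$ be the columns of a Hadamard matrix, and let $P_0$ be uniform on $[K]\times[d]$.

Put $\beta^2=\frac14\min\{1,Kd/N'\}$. For $b\in\{\pm\beta\}^{K\times d}$, define

$$
g_b(a,j)=(H_j,\,b_{aj}),\qquad v_a=\frac1d\sum_{j=1}^db_{aj}H_j .
$$

Then $v_a^\top H_j=b_{aj}$ and $\|v_a\|=\beta$. Representations and heads are padded with zeros to dimension $r$. The target head is $e_{d+1}$, and there are two kinds of source types:

- For $i\in[d]$, the head is $e_i$ and the covariate distribution is $P_0$.
- For $a\in[K]$, the head is $(-v_a,1)$ and the covariates are uniform on $\{a\}\times[d]$.

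There are at most $2K$ types, so each can be given at least $\lfloor T/(2K)\rfloor\ge T/\mu$ copies. Since $e_{d+1}=(-v_a,1)+\sum_iv_{ai}e_i$, inequality (7) gives $\mu_0\le\mu(1/K+\beta^2)\le\mu$.

Let $\mathcal F$ contain all these heads, over all $b$. Let $\mathsf Z$ be the subset of $[-1,1]^r$ on which they are all bounded by one. This set is compact, contains a neighborhood of zero, and contains every value $g_b(a,j)$.

The first kind of source has regression function $(H_j)_i$, and the second has regression function zero on its support. So the source data do not depend on $b$. The target regression function is $b_{aj}$, and flipping one sign gives divergence $2N'\beta^2/(Kd)\le1$. Fact B.3 gives risk at least $\beta^2/7$. ∎

**Proof of Proposition 2.13(b).** There are vectors $c_1,\dots,c_{8\ell}\in\mathbb F_2^\ell$ such that every nonzero $z$ has $\langle c_i,z\rangle=1$ for at least $2\ell$ indices $i$. Indeed, by Hoeffding's inequality, random vectors fail with probability at most $2^\ell e^{-\ell}<1$.

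Identify $[c]\times[\ell]$ with a subset $\mathsf I$ of $\mathbb F_2^\ell$, and let $\mathsf Z=\mathbb F_2^\ell\times\mathsf I\subset\{0,1\}^{2\ell}$. Write its points as $(z,\iota)$ with $\iota=(u,j)$. Let $P_0$ be uniform on $[K]\times\mathsf I$. For $b\in(\mathbb F_2^\ell)^{K\times c}$, put $g_b(a,\iota)=(b_{au},\iota)$.

The target head is $\beta(-1)^{z_j}$, with $\beta^2=\frac14\min\{1,Kc\ell/N'\}$. The $16K\ell$ sources are as follows:

- For each $i\in[8\ell]$, there are $K$ copies of the head $(-1)^{\langle c_i,\iota\rangle}$, with covariate distribution $P_0$.
- For each $(a,i)\in[K]\times[8\ell]$, there is one head $(-1)^{\langle c_i,\,z+b_{au}\rangle}$, with covariates uniform on $\{a\}\times\mathsf I$.

A head of the second kind is determined by $i$ and by the $c$ bits $\langle c_i,b_{au}\rangle$, $u\in[c]$. So $|\mathcal F|\le8\ell(2^c+1)+1$. Taking the classes as their own nets gives $C_F\lesssim c+\log\ell$ and $\kappa=2^\ell$.

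Fix an input $x$ with first coordinate $a$, and two distinct points of $\mathsf Z$. If their $\iota$-coordinates differ, at least $2K\ell$ sources of the first kind separate them, each with density $p_0(x)$. Otherwise, at least $2\ell$ sources $(a,i)$ separate them, each with density $Kp_0(x)$. In both cases, the average over sources in (PC) is at least $p_0(x)/2$. Hence $\mu_0\le8$, and $\mu_t\le8K$ for every source.

Sources of the second kind have regression function $1$ on their supports, so the source data do not depend on $b$. The target regression function consists of $Kc\ell$ free signs of magnitude $\beta$, on cells of equal mass. Fact B.3 again gives risk at least $\beta^2/7$. ∎

**Proof of Corollary 2.14.** The upper bound follows from Theorem 2.11, using $D\le\mu$, $N'\le N$ and $\mathrm{ER}\le4$. Proposition 2.13(a) gives the lower bound $\min\{1,\mu r/N'\}$.

For the other term, take $\mathsf Z=[-1,1]^r$ and identical covariate distributions. Give the head $e_1$ to the target and to $\lceil T/\mu\rceil$ sources, and give the zero head to the rest. Then $\max_t\mu_t=\mu_0\in[\mu/2,\mu]$ and $\omega(\varepsilon)=\min\{4,\mu_0\varepsilon\}$. Since $C/N'\ge\mu C/(NT)$, Theorem 2.12 gives risk $\gtrsim\min\{1,\mu C/(NT)\}$. ∎

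### A.6 Proof of Theorem 3.1

(a) Each type has $T/(2r-1)$ copies, so $D\le2r-1$. At an input $(a,u)$, the sources of type $(j,a_j)$ have density $2p_0$. Their heads satisfy $e_j=2f_{(j,a_j)}+\zeta_j^{a_j}e_{j-1}$. Unrolling this recursion gives

$$
e_\ell=\pm e_0+\sum_{j=1}^\ell\pm2f_{(j,a_j)}.
$$

By (7), $\mu_0\le(2r-1)(1+2\ell)=(2r-1)^2$. Now apply Theorem 2.11 with $C_G\le C+r$.

(b) Fix $\zeta$ and draw $\xi$ uniformly. With probability at least $1-N'/C$, the coordinate $u$ of a test input does not occur in the target sample. On that event, the regression value is a uniform sign independent of the data, so the expected squared error is at least one.

(c) Fix $\xi$. The base source has regression function $\xi_u$, and every other source has regression function zero on its support. So the joint law of the source data and the target inputs does not depend on $\zeta$. Neither, then, does the law of the chosen space $\mathcal V$.

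The $2^\ell$ possible target functions $y_\zeta(a,u)=\xi_u\prod_i\zeta_i^{a_i}$ are orthonormal in $L^2(P_0)$. We may assume $\mathcal V\subset L^2(P_0)$, since other predictors have infinite risk. Bessel's inequality, applied to an orthonormal basis of $\mathcal V$, gives

$$
\sum_\zeta\|\mathrm{Proj}_{\mathcal V}\,y_\zeta\|^2\le R .
$$

The risk averaged over $\zeta$ is therefore at least $1-R/2^\ell$. ∎

## Appendix B. Standard Tools

**Fact B.1 (Lyapunov's convexity theorem).** *Let $\psi$ be an integrable $\mathbb R^d$-valued function on a finite nonatomic measure space. For every $\tau\in[0,1]$, there is a measurable set $E$ with $\int_E\psi=\tau\int\psi$.*

**Fact B.2 (Matrix Chernoff bound; Tropp, 2012, Theorem 1.1).** *Let $X_1,X_2,\dots$ be finitely many independent positive semidefinite $d\times d$ matrices, with $\|X_l\|\le R$ and $\sum_l\mathbb EX_l=I$. Then*

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_lX_l\Big)\le\frac12\Big)\le d\,e^{-1/(8R)}.
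$$

**Fact B.3 (Assouad's lemma).** *Consider instances indexed by $\xi\in\{0,1\}^C$ with a common $P_0$, and a partition of $\mathsf X$ into $C$ cells. Suppose that on cell $j$ the target regression function depends only on $\xi_j$, and that its two versions there are at squared $L^2(P_0)$ distance $\delta_j$. Suppose also that instances differing in one coordinate have data distributions with Kullback–Leibler divergence at most one. Then every estimator has worst-case risk at least $\sum_j\delta_j/28$.*

To verify the constant, estimate $\xi_j$ by the version nearer to $\hat y$ on cell $j$. A mistake costs at least $\delta_j/4$. By Pinsker's inequality, a mistake has probability at least $(1-2^{-1/2})/2>1/7$ when $\xi$ is uniform.

**Fact B.4 (Sion's minimax theorem).** *Let $\mathcal K$ and $\mathcal E$ be nonempty convex subsets of Euclidean spaces, with $\mathcal K$ compact. If $\Phi:\mathcal K\times\mathcal E\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then $\min_{\mathcal K}\sup_{\mathcal E}\Phi=\sup_{\mathcal E}\min_{\mathcal K}\Phi$.*
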